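# Statistical Inverse Problem for a Typical Wave Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reconstruction of a wave function from two samples, one of the coordinate and one of the momentum, is considered. The function is a combination of the first $s$ Hermite functions. Some such functions cannot be reconstructed at all. It is proved that all but a fraction $\exp(-s^c)$ of them are determined by the two distributions, with an almost Lipschitz modulus of continuity that does not depend on $s$. As a consequence, the maximum likelihood root estimator built from $n$ observations of each kind has infidelity of order $s/n$, up to a factor that grows more slowly than every iterated logarithm of $n/s$. No measurement, even a collective one, gives a smaller order than $s/n$. For a typical state, coordinate and momentum alone are therefore almost as informative as quantum mechanics permits.

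## Introduction

Bogdanov [1] proposed to estimate a quantum state from a coordinate sample $x_1,\dots,x_n$ and a momentum sample $p_1,\dots,p_n$. His root estimator maximizes

$$\prod_{i=1}^n|\phi(x_i)|^2\,|\hat\phi(p_i)|^2 \tag{I.1}$$

over normalized combinations $\phi$ of the Hermite functions $\varphi_0,\dots,\varphi_{s-1}$. Section 10 of [1] predicts a mean infidelity of $(s-1)/2n$ for every state. That calculation retains only the Hermitian part of the Fisher information, and it presupposes that the two distributions identify the state.

Identifiability is Pauli's problem [2], and in general it fails [3, 4]. The states $(\varphi_0\pm i\varphi_2)/\sqrt2$ are orthogonal, yet they have the same coordinate density and the same momentum density. The prediction of [1] can thus hold only after some states are excluded. The question is how many must be excluded, and how accurately the others can be estimated when $s$ is large.

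Most of the literature on Pauli's problem concerns uniqueness. Jaming [5] obtained uniqueness for special classes of functions, including finite Hermite expansions, from suitably rotated quadratures. Fang and Hou [6] showed that no finite set of quadratures determines all states. Stability was described as essentially unexplored in [7]. Liehr, Omer, Pineau and Taylor [8] recently proved that no two observables determine all of $L^2(\mathbb R)$ stably, whereas three specially constructed ones do.

In finite dimension, the best order of the infidelity over all measurements is $s/n$ [9]. Yang, Xiao and Zhu [10] attain it by maximum likelihood, using measurements sampled from projective designs. Schemes with few measurement bases are studied in [11, 12], and almost every known multiqubit state can be certified by a test built on two bases [13]. In these works the measurements are designed for the task, or the target state is known.

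Here the two measurements are fixed, and only the state is random. The order predicted in [1] is shown to hold for almost all states, up to a very slowly growing factor. No earlier bound of this kind for coordinate and momentum is known to the author, even with polynomial dependence on $s$.

The idea is as follows. If typical states had partners with the same densities, then the linearized equations for a partner would have a large space of solutions. That space is invariant under both coordinate and momentum, which forces the partner to be trivial. The quantitative version of this argument (Secs. 3–5) loses a small fraction of the dimensions. It leaves open only perturbations localized in both representations, and these are excluded in Sec. 6.

The counting in Sec. 4 is in the spirit of Yomdin's quantitative Sard theory [14]. Section 6 uses Maurey's empirical method [15] level by level, as in proofs of the restricted isometry property [16].

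## 1. Statement of the Results

Let $V$ be the complex span of $\varphi_0,\dots,\varphi_{s-1}$. Let $\|\cdot\|$ be the $L^2$ norm and $\hat f$ the unitary Fourier transform. Put

$$d(\psi,\phi)=\min_\alpha\|\psi-e^{i\alpha}\phi\|,\qquad D(\psi,\phi)=\big\||\psi|-|\phi|\big\|+\big\||\hat\psi|-|\hat\phi|\big\|. \tag{1.1}$$

Up to normalization, $D$ is the sum of the Hellinger distances in the two experiments. Clearly $D\le2d$.

Let $\log^*x$ be the number of applications of the logarithm needed to bring $x$ to a value at most $1$. For an absolute constant $C_*$, define

$$\Lambda(x)=\exp\big(C_*^{\,1+\log^*x}\big). \tag{1.2}$$

This function is $o(\log\log\cdots\log x)$ for any fixed number of logarithms.

**Theorem 1.** *There are absolute constants $C_*,c,s_0$ with the following property. Let $s\ge s_0$, and let $\psi$ be uniformly distributed on the unit sphere of $V$. With probability at least $1-\exp(-s^c)$, every unit vector $\phi\in V$ satisfies*

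$$d(\psi,\phi)\le\Lambda\big(\min\{s,\,1/d(\psi,\phi)\}\big)\,D(\psi,\phi). \tag{1.3}$$

A state satisfying (1.3) for all such $\phi$ will be called *stable*. For a stable state $d\le D\,\Lambda(2/D)$, a bound that does not involve $s$.

A stable state also has no Pauli partner anywhere in $L^2(\mathbb R)$. Indeed, a partner and its Fourier transform would both be $O((1+|x|)^{s-1}e^{-x^2/2})$, so the partner would belong to $V$ by Hardy's theorem [17].

**Theorem 2.** *Let $n\ge s\ge s_0$, let $\psi$ be stable, and let $\psi_*$ maximize (I.1) over the unit sphere of $V$. For every $\lambda\ge1$,*

$$\Pr\Big\{1-|\langle\psi,\psi_*\rangle|^2>\lambda\,\Lambda\big(\min\{s,n/s\}\big)^4\,\frac sn\Big\}\le\frac C{\sqrt\lambda}. \tag{1.4}$$

*If $\psi$ is uniformly distributed, then every pure-state estimate obtained from any measurement of $2n$ copies has infidelity above $s/40n$ with probability at least $1-2^{1-s}$.*

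The last assertion is a standard bound, included for comparison. Together, the two theorems show that $n=C(\varepsilon)s$ observations of each kind suffice for infidelity $\varepsilon$, with $C(\varepsilon)$ almost linear in $1/\varepsilon$.

Below, $C$ and $c$ denote positive absolute constants, and $s$ is large. "Small" means below a suitable absolute constant. "With high probability" means with probability at least $1-\exp(-s^c)$.

## 2. Phase-Space Properties of the Hermite Basis

Put $N=2s$ and dilate the coordinate axis unitarily by the factor $\sqrt N$. This changes neither $d$ nor $D$. Let $X$ be multiplication by $x$, and let $P=-iN\,d/dx$. In the new units,

$$\hat f(p)=\frac1{\sqrt{2\pi N}}\int f(x)e^{-ixp/N}dx,\qquad\|Xf\|^2+\|Pf\|^2\le N^2\|f\|^2\quad(f\in V). \tag{2.1}$$

The Fourier transform $\mathcal F$ preserves $V$. Each statement below therefore has a momentum version, which will be used freely.

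Let $\Pi$ be the projection onto $V$, let $K(x)$ be the diagonal of its kernel, and put $d\nu=K\,dx$. Then $\nu(\mathbb R)=s$, and $|f(x)|^2\le K(x)\|f\|^2$ for $f\in V$. Moreover $K\le1$, because $\|f\|_\infty^2\le\|f\|\|f'\|\le\|f\|^2$ on $V$.

By the Plancherel–Rotach asymptotics [18], $K(Nx)\to\pi^{-1}\sqrt{1-x^2}$ uniformly on compact subsets of $(-1,1)$. Hence $K\ge c$ on $J=[-0.9N,0.9N]$. From (2.1) and Chebyshev's inequality,

$$M:=\Pi\big(1_J(X)+1_J(P)\big)\Pi\ \ge\ \tfrac34\,\Pi. \tag{2.2}$$

In the Hermite basis, $[X,\Pi]$ has two nonzero entries, both of modulus $s$. The kernel of $[m(X),\Pi]$ is $(m(x)-m(y))\Pi(x,y)$. Its Hilbert–Schmidt norm therefore satisfies

$$\|[m(X),\Pi]\|_{HS}\le2s\,\mathrm{Lip}(m). \tag{2.3}$$

For $z=(x_0,p_0)$, let $\gamma_z(x)=(\pi N)^{-1/4}e^{-(x-x_0)^2/2N+ip_0x/N}$ be the coherent state. Put

$$T=\frac1{2\pi N}\int_{|z|\le N}|\gamma_z\rangle\langle\gamma_z|\,dz .$$

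This operator is diagonal in the Hermite basis. Its eigenvalues are $\Pr\{\zeta>k\}$, where $\zeta$ is Poisson with mean $s$ [19]. Since $s$ is a median of $\zeta$ and $\mathbb E|\zeta-s|\le\sqrt s$,

$$\Pi\le2T,\qquad1-\Pi\le2(1-T),\qquad\operatorname{tr}|\Pi-T|\le\sqrt s. \tag{2.4}$$

For bounded measurable $a$ and $b$, direct calculation gives

$$\langle\gamma_z,a(X)b(P)\gamma_z\rangle=\iint a(x)b(p)\,G(x-x_0,p-p_0)\,dx\,dp,\qquad G=\frac{e^{-(x^2+p^2)/2N+ixp/N}}{\sqrt2\,\pi N}.$$

The kernel $G$ has integral $1$. Convolution with it changes the indicator of the disc $|z|\le N$ by $O(N^{3/2})$ in $L^1$. Thus, if $(\mathsf x,\mathsf p)$ is uniform on this disc,

$$\operatorname{tr}\big(\Pi\,a(X)b(P)\big)=s\,\mathbb E\,a(\mathsf x)b(\mathsf p)+O\big(\sqrt s\,\|a\|_\infty\|b\|_\infty\big). \tag{2.5}$$

Write $|A|$ for Lebesgue measure and put $N'=N(1+s^{-1/4})$. The bound $\Pi\le2T$, and (2.5) with $a=1_A$, $b=1$, give respectively

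$$\nu\{|x|>N'\}\le s^{-2},\qquad|A\cap[-N',N']|\le C\sqrt\kappa\,s\quad\text{if }\nu(A)\le\kappa s,\ \kappa\ge s^{-1/2}. \tag{2.6}$$

Until the end of Sec. 7, $\psi$ is a standard Gaussian vector in $V$. Its coefficients are independent with density $\pi^{-1}e^{-|z|^2}$, and its direction is uniform. A real $\lambda$-Lipschitz function of $\psi$ deviates from its mean by more than $r$ with probability at most $2e^{-r^2/\lambda^2}$ [20].

Put $\xi=\psi/\sqrt K$. Each $\xi(x)$ is a standard complex Gaussian variable. The map $\psi\mapsto\xi$ is an isometry into $L^2(\nu)$ and a contraction into $L^\infty$. For a given $\rho\ge s^{-1/4}$, with high probability,

$$\tfrac12\sqrt s\le\|\psi\|\le2\sqrt s,\qquad\int|\xi|^4d\nu\le Cs,\qquad\nu\{|\xi|\le\sqrt\rho\}\le9\rho s. \tag{2.7}$$

To see this, apply concentration to $\|\psi\|$, to $\|\xi\|_{L^4(\nu)}$, and to the $L^2(\nu)$ norm of $\min\{1,(2-|\xi|/\sqrt\rho)_+\}$. Call $\psi$ *regular* if both $\psi$ and $\hat\psi$ satisfy (2.7). For a regular $\psi$ and every set $A$,

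$$\|\psi1_A\|\le C\big(s\,\nu(A)\big)^{1/4}. \tag{2.8}$$

Finally, let $k\in\{1,2\}$ and $r\le1$. A ball of radius $r\sqrt s$ in $V^k$ has Gaussian measure at most $C^sr^{2ks}$. The measure is at least $c^sr^{2ks}$ if the center has norm $O(\sqrt s)$.

## 3. Number of Pairs with Nearly Equal Densities

Put $B(u,v)=\operatorname{Re}(\bar uv)$, so that $|u+v|^2-|u-v|^2=4B(u,v)$. The aim of this section is to show that the approximate solutions of $B(u,v)=0$ fill only about half of the $4s$ real dimensions of $V^2$.

**Lemma 1.** *Let $f$ be a polynomial of degree $k\ge1$ with independent standard complex Gaussian coefficients. Let $\varrho$ be the joint density of the values of $|f|^2$ at $2k+1$ equally spaced points of the unit circle. For $0<\beta<1$,*

$$\int\varrho^{1+\beta}\le\Big(\frac{Ck}{1-\beta}\Big)^{Ck}.$$

*Proof.* Passing from the Fourier coefficients $(F_0,\dots,F_k)\in\mathbb R\times\mathbb C^k$ of $|f|^2$ to its values expands volume. It is thus enough to treat the density of these coefficients.

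Normalize the phase so that $f=az^k+\sum_{j<k}c_jz^j=a\prod(z-z_i)$ with $a>0$, and put $r=a^2$. The variables $(r,c)$ have density $\pi^{-k}e^{-r-|c|^2}$. On the circle, $z^k|f|^2=ff^*$, where $f^*=a\prod(1-\bar z_iz)$. The map $(r,c)\mapsto|f|^2$ is at most $2^k$-to-one.

The derivatives of $ff^*$ with respect to $c_j$, $\bar c_j$ and $a$ are $z^jf^*$, $z^{k-j}f$ and $z^kf^*+f$. Expanding $ff^*$ in two ways shows that $z^kf^*\equiv f$ modulo the first two groups. The determinant thus reduces to $2a$ times a Sylvester determinant. In the variables $(r,c)$ the Jacobian is

$$|\mathrm{Res}(f,f^*)|=r^k\prod_{i,j}|1-z_i\bar z_j| .$$

Change variables to the roots: $dc=r^k|\Delta|^2dz/k!$, where $\Delta$ is the Vandermonde determinant. Cauchy's determinant formula gives

$$\int\varrho^{1+\beta}\le\frac{2^k}{k!}\int e^{-r-|c|^2}\big(r^k|\Delta|^2\big)^{1-\beta}\Big|\det\frac1{1-z_i\bar z_j}\Big|^\beta dr\,dz. \tag{3.1}$$

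Put $H=\prod\max(1,|z_i|)$. Jensen's formula gives $r+|c|^2\ge rH^2$, and Hadamard's inequality gives $|\Delta|^2\le k^kH^{2k-2}$. The integral in $r$ of the first two factors is therefore at most $k^{2k}H^{2\beta-4}$.

Expand the determinant over permutations $\pi$, using subadditivity of the power $\beta$. Then (3.1) is at most

$$(Ck^2)^k\max_\pi\int\prod_i q(z_i,z_{\pi(i)})^{-\beta}\prod_i\frac{dz_i}{(1+|z_i|^2)^2},\qquad q(z,w)=\frac{|1-z\bar w|}{\sqrt{(1+|z|^2)(1+|w|^2)}} .$$

Here $q(z,w)$ is the chordal distance between $z$ and $1/\bar w$ on the Riemann sphere. Both $\int q(z,z)^{-\beta}$ and $\iint q(z,w)^{-2\beta}$ are at most $C/(1-\beta)$ for the spherical measure. A cycle of length $j\ge2$ contributes at most the $j$-th power of the Hilbert–Schmidt norm of the kernel $q^{-\beta}$. The lemma follows. ∎

**Lemma 2.** *Let $\theta$ be small and $1/s\le r\le\exp(-\theta^{-3})$. For independent standard Gaussian vectors $g,g'\in V$,*

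$$\Pr\{\|B(g,g')\|_1\le rs\}\le r^{(2-C\theta)s}.$$

*Proof.* Put $R=\log^4(1/r)$. Divide the line into intervals $I$ of length $R$ with centers $x_I$.

Let $\chi$ be the indicator of $[\theta/2,1-\theta/2]$ convolved with a Gevrey bump of width $\theta$. Then $0\le\chi\le1$, its support lies in $[0,1]$, and $\chi=1$ on $[\theta,1-\theta]$. Its ordinary Fourier transform at frequency $\omega$ is at most $C\exp(-c\sqrt{\theta|\omega|})$ in modulus. Let $\chi_I$ be its rescaled copy on $I$. Call the middle part of $I$, of length $(1-2\theta)R$, the core.

Let $k_I$ be the largest even integer for which $(x_I,\pi k_IN/R)$ lies in the disc of radius $(1-\theta)N$. Keep only the intervals with $k_I\ge2$. Then $k_I\le R$ and $(1-C\theta)s\le\sum k_I\le\sum(k_I+1)\le2s$. With independent standard Gaussian coefficients $g_{Ij}$, define

$$u=R^{-1/2}\sum_I\chi_Iu_I,\qquad u_I=\sum_{|j|\le k_I/2}g_{Ij}e^{2\pi ijx/R},$$

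and let $v$ be an independent copy of $u$. The covariance operator of $u$ is at most the identity.

Consider one packet $f=R^{-1/2}\chi_Ie^{2\pi ijx/R}$. The number $\langle f,(1-T)f\rangle$ is the mass of $|\langle\gamma_z,f\rangle|^2/2\pi N$ outside the disc $|z|\le N$. The marginals of this function are $|f|^2$ and $|\hat f|^2$ convolved with a Gaussian of variance $N/2$. Hence (2.4) gives

$$\|(1-\Pi)f\|^2\le C\theta^{-1}e^{-c\theta\sqrt R}+Ce^{-c\theta^2N}\le r^3 .$$

So $u$ lies with probability at least $1/2$ in the symmetric convex set

$$\mathcal K=\{\|u\|\le3\sqrt s,\ \|(1-\Pi)u\|\le r\sqrt s\}.$$

Two facts about a centered Gaussian vector are now used. Adding an independent vector cannot increase the probability of a symmetric convex set [21]. Two symmetric convex sets are positively correlated [22]. The event in the lemma is symmetric and convex in each argument separately. Applying each fact to one argument at a time gives

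$$\Pr\{\|B(g,g')\|_1\le rs\}\le\Pr\{\|B(\Pi u,\Pi v)\|_1\le rs\}\le4\Pr\{\|B(u,v)\|_1\le7rs\}. \tag{3.2}$$

Put $b_I=B(u_I,v_I)$. On the last event in (3.2), all but at most $7\theta s/R$ of the intervals satisfy

$$\int_{\text{core}}|b_I|\,dx\le rR^2/\theta. \tag{3.3}$$

To estimate the probability of (3.3), place $2k_I+1$ equally spaced points in $I$, with a uniformly random offset. Under (3.3), for at least half of the offsets, $|b_I|\le rR^3$ at all these points in the core. Also $\sup|b_I|\le R^5$, except with probability $e^{-R^2}$.

For a fixed offset, these conditions confine the vector of values to a box of volume at most $R^{CR}r^{2k_I-C\theta R}$. The function $2b_I$ is the difference of two independent squared moduli of the kind in Lemma 1. By Young's inequality, the probability of a box $\mathcal B$ is at most $\|\varrho\|_{1+\beta}^2\,\mathrm{vol}(2\mathcal B)^{2\beta/(1+\beta)}$.

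Take $\beta=1-\theta$, and note that $R^{CR}\le r^{-\theta R}$. By Fubini's theorem, (3.3) has probability at most $r^{2k_I-C\theta R}$. Different intervals are independent. Multiplying these bounds and summing over the at most $2^{CN/R}$ choices of exceptional intervals proves the lemma. ∎

Define

$$Z_r=\{(u,v)\in V^2:\ \|u\|,\|v\|\le10\sqrt s,\ \|B(u,v)\|_1\le10rs\}.$$

On the $r\sqrt s$-neighborhood of $Z_r$ one has $\|B\|_1\le Crs$. Apply Lemma 2 with $\theta/C$ in place of $\theta$ and compare Gaussian measures. For small $\theta$ and $1/s\le r\le\exp(-\theta^{-4})$, this gives

$$\text{every }r\sqrt s\text{-separated subset of }Z_r\text{ has at most }C^sr^{-(2+\theta/24)s}\text{ points.} \tag{3.4}$$

## 4. Linearized Equations for a Partner

The degree to which a function fails to be localized in both representations is measured by

$$\sigma_\kappa(f)=\inf\big\{\|f1_{A^c}\|+\|\hat f1_{A'^c}\|:\ \nu(A),\nu(A')\le\kappa s\big\}.$$

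This section and the next prove the following statement.

**Proposition 1.** *Let $\eta$ be small, and suppose that $\epsilon=\exp(-48\eta^{-80})\ge s^{-1/2}$. With high probability, every $\phi=\psi+h\in V$ such that*

$$\|\phi\|=\|\psi\|,\qquad\langle\psi,\phi\rangle\ge0,\qquad D(\psi,\phi)\le\epsilon\|h\| \tag{4.1}$$

*satisfies $\sigma_\eta(h)\le\eta\|h\|$.*

Put $\theta=\eta^{20}$, $t=\exp(-\theta^{-4})$ and $\rho=t^{24}$, so that $\epsilon=\rho^2$. Assume that $\psi$ is regular and $h\ne0$.

Write $h=\delta v$ with $\|v\|=\sqrt s$. Then $0<\delta<3$, and

$$|\phi|^2-|\psi|^2=2\delta\,B(\psi+\tfrac\delta2v,\,v).$$

Choose $\tau\in\epsilon\mathbb Z\cap[0,2]$ within $\epsilon$ of $\delta/2$, and put $u=\psi+\tau v$. By (4.1) and the Cauchy–Schwarz inequality,

$$\|B(u,v)\|_1\le3\epsilon s,\qquad\|B(\hat u,\hat v)\|_1\le3\epsilon s. \tag{4.2}$$

There are $O(\sqrt s)$ values of $\tau$, so $\tau$ may be fixed. Call $(u,v)\in V^2$ *admissible* if $\|v\|=\sqrt s$, the vector $u-\tau v$ is regular, and (4.2) holds.

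For an admissible pair put $\omega=(|u|^2+|v|^2)^{1/2}$. This function is positive almost everywhere, and $\|\omega\|\le5\sqrt s$. Let $w=(\bar v,\bar u)/\omega$, a unit vector of $\mathbb C^2$ at almost every point. Define $\tilde\omega$ and $\tilde w$ from $(\hat u,\hat v)$ in the same way. For $Y=(\dot u,\dot v)\in L^2(\mathbb R;\mathbb C^2)$, put

$$LY=\operatorname{Re}(w\cdot Y)=\frac{B(\dot u,v)+B(u,\dot v)}\omega,\qquad\tilde LY=\operatorname{Re}(\tilde w\cdot\hat Y). \tag{4.3}$$

The dot product is bilinear. Both maps are real-linear contractions. All dimensions below are real.

**Lemma 3.** *Outside a set of $\psi$ of probability at most $3e^{-s}$, every admissible pair with $u-\tau v=\psi$ has the following two properties.*

*(i) Each of $L$ and $\tilde L$, restricted to $V^2$, has at most $(2+\theta)s$ singular values in $[0,t]$.*

*(ii) There is a subspace $\mathcal T\subset V^2$ of dimension at least $(2-\theta)s$ on which both maps have norm at most $t^2$.*

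*Proof.* Suppose that (i) fails for $L$. Intersect the span of the small singular vectors with the $2s$-dimensional space $\{\dot u=\tau\dot v\}$. The intersection has dimension above $\theta s$.

Moving $(u,v)$ in this intersection by at most $t\sqrt s$ leaves $\psi$ unchanged. It changes $\|B\|_1$ by at most $6t^2s$, so the pair stays in $Z_{t^2}$. Each exceptional $\psi$ therefore yields at least $t^{-\theta s}$ points of $Z_{t^2}$ that are $t^2\sqrt s$-separated.

Take a maximal $3t^2\sqrt s$-separated family of exceptional $\psi$. The points arising from different members are also $t^2\sqrt s$-separated. By (3.4), the family has at most $C^st^{-4s+\theta s/2}$ members. The balls of radius $3t^2\sqrt s$ around them have total probability at most $(Ct^{\theta/2})^s\le e^{-s}$. The map $\tilde L$ is treated in the same way.

For (ii), let $\mathcal C$ be the set of $Y\in V^2$ such that

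$$\|Y\|\le C\sqrt s,\qquad\|Y/\sqrt K\|_{L^4(\nu)}+\|\hat Y/\sqrt K\|_{L^4(\nu)}\le Cs^{1/4}.$$

This set is symmetric and convex, and it has Gaussian measure at least $1/2$. By comparison of volumes, $C^s$ translates of $2\mathcal C$ cover a ball of radius $\sqrt s$. By (3.4), the admissible pairs are thus covered by $C^s\rho^{-(2+\theta/24)s}$ translates of $2\rho\,\mathcal C$.

Consider a translate containing an admissible pair $(u,v)$ that violates (ii). Any other admissible pair in it has the form $(u,v)+Y$ with $Y\in4\rho\,\mathcal C$. By (4.2), $\|\omega LY\|_1\le C\rho^2s$.

Put $b=|LY|/(\rho\sqrt K)$. Since $|\psi|\le3\omega$ for $\psi=u-\tau v$,

$$\int b\,|\xi|\,d\nu\le C\rho s,\qquad\int b^4d\nu\le Cs .$$

Splitting the line at $|\xi|=\sqrt\rho$ and using (2.7) gives $\int b\,d\nu\le C\sqrt\rho\,s$. By Hölder's inequality, $\int b^2d\nu\le C\rho^{1/3}s$. The same holds in the momentum representation, so

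$$\|LY\|+\|\tilde LY\|\le C\rho^{7/6}\sqrt s=C\rho t^4\sqrt s .$$

Since (ii) fails, the joint map $(L,\tilde L)$ has fewer than $(2-\theta)s$ singular values in $[0,t^2]$. Hence $Y$ lies within $C\rho t^2\sqrt s$ of a fixed subspace of dimension below $(2-\theta)s$. The admissible pairs in this translate are therefore covered by $(C/t^2)^{(2-\theta)s}$ balls of radius $C\rho t^2\sqrt s$.

The corresponding vectors $\psi$, over all such translates, have probability at most

$$C^s\rho^{-(2+\theta/24)s}\,t^{-2(2-\theta)s}\,(\rho t^2)^{2s}=(Ct^\theta)^s\le e^{-s}.\qquad∎$$

## 5. Rigidity of the Linearized Equations

The next lemma is deterministic. It is where the interplay of the two experiments is used.

**Lemma 4.** *Suppose that (i) and (ii) hold. Then there are a unit vector $(\alpha,\beta)\in\mathbb C^2$ and sets $A,A'$ of $\nu$-measure at most $C\theta^{1/4}s$ such that $f=\alpha v+\beta u$ satisfies*

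$$|f|\le\theta^{1/8}\omega\ \text{ outside }A,\qquad|\hat f|\le\theta^{1/8}\tilde\omega\ \text{ outside }A'.$$

*Proof.* Regard $L^2(\mathbb R;\mathbb C^2)$ as a real Hilbert space, with real traces and Hilbert–Schmidt norms. Write $\Pi$ also for the projection onto $V^2$, and let $Q$ be the projection onto $\mathcal T$.

*Step 1: $Q$ almost commutes with functions of the momentum.* Let $m=m(P)$, where the function $m$ is real, $|m|\le1$ and $\mathrm{Lip}(m)\le1/(\theta^2N)$. By (2.3),

$$\|(1-\Pi)mQ\|_{HS}\le C\theta^{-2}\le t^2\sqrt s .$$

Since the function $m$ is real, $\tilde Lm(P)Y=m\cdot\tilde LY$. Thus (ii) gives $\|\tilde L\Pi mQ\|_{HS}\le Ct^2\sqrt s$.

Let $\tilde Q$ project onto the span of the singular vectors of $\tilde L$ in $V^2$ with singular values at most $t$. The last two bounds give $\|(1-\tilde Q)mQ\|_{HS}\le Ct\sqrt s$. Taking $m=1$ here and using (i),

$$\|(1-Q)\tilde Q\|_{HS}^2=\operatorname{rank}\tilde Q-\operatorname{rank}Q+\|(1-\tilde Q)Q\|_{HS}^2\le3\theta s .$$

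Hence $\|(1-Q)mQ\|_{HS}\le C\sqrt{\theta s}$. As $m$ is self-adjoint,

$$\|[Q,m(P)]\|_{HS}\le C\sqrt{\theta s}. \tag{5.1}$$

*Step 2: the real part in (4.3) can be dropped.* Let $e(x)=\bar w(x)w(x)^T$, an orthogonal projection of rank one in $\mathbb C^2$. Let $W$ be the real symmetric contraction with quadratic form $\operatorname{Re}\int_{|x|\le2N}(w\cdot Y)^2dx$. The identity $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}z^2$ and (2.6) give

$$\operatorname{tr}\big(Q\,e(X)\big)=2\|LQ\|_{HS}^2-\operatorname{tr}(QW)+O(1). \tag{5.2}$$

Divide the momentum axis into intervals of length $\theta N$. Let $m_j$ be the trapezoid supported on the $j$-th interval and equal to $1$ except within $\theta^2N$ of its ends. Put $m=\sum\pm m_j$ with independent random signs.

By $K\le1$ and (2.6), $\nu\{m^2\ne1\}\le C\theta s$. Together with (5.1) this gives $\|Q-mQm\|_{HS}\le C\sqrt{\theta s}$. This difference has rank at most $8s$, so its trace norm is at most $C\sqrt\theta\,s$. Averaging over the signs,

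$$\operatorname{tr}(QW)=\operatorname{tr}\Big(Q\sum_jm_j(P)Wm_j(P)\Big)+O(\sqrt\theta\,s). \tag{5.3}$$

Put $\Gamma=ww^T1_{|x|\le2N}$, so that $\|\Gamma\|^2\le4N$. In the momentum representation, the sum in (5.3) has the quadratic form

$$\frac1{\sqrt{2\pi N}}\operatorname{Re}\iint\Big(\sum_jm_j(p)m_j(p')\Big)\hat Y(p)^T\,\hat\Gamma(-p-p')\,\hat Y(p')\,dp\,dp'.$$

Its kernel is supported on $|p-p'|\le\theta N$. By Plancherel's theorem, its squared Hilbert–Schmidt norm is at most $C\theta\|\Gamma\|^2\le C\theta s$. Since $\|Q\|_{HS}\le2\sqrt s$, (5.3) is $O(\sqrt\theta\,s)$. Now (5.2) and (ii) give

$$\|e(X)Q\|_{HS}^2=\operatorname{tr}\big(Q\,e(X)\big)\le C\sqrt\theta\,s. \tag{5.4}$$

*Step 3: the projection $e$ is almost constant.* Because $1-e(x)$ has complex rank one, $\operatorname{tr}(\Pi(1-e(X)))=2s$. Therefore

$$\|(1-e(X))(\Pi-Q)\|_{HS}^2=2s-\operatorname{rank}Q+\operatorname{tr}\big(Q\,e(X)\big)\le C\sqrt\theta\,s .$$

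With (5.4), this gives $\|e(X)\Pi-(\Pi-Q)\|_{HS}^2\le C\sqrt\theta\,s$.

Interchanging coordinate and momentum gives the same bound for $\tilde e(P)$, where $\tilde e$ is formed from $\tilde w$. The operator $Q$ is the same in both bounds. Hence $\|(e(X)-\tilde e(P))\Pi\|_{HS}^2\le C\sqrt\theta\,s$. Applying (2.5) to the matrix entries,

$$\mathbb E\,\|e(\mathsf x)-\tilde e(\mathsf p)\|^2\le C\sqrt\theta. \tag{5.5}$$

Let $\mathsf x'$ be a conditionally independent copy of $\mathsf x$ given $\mathsf p$. Then $\mathbb E\|e(\mathsf x)-e(\mathsf x')\|^2\le C\sqrt\theta$. Given any value of $\mathsf x$, the event $|\mathsf p|\le N/2$ has probability at least $1/2$. So the conditional density of $\mathsf x'$ is at least $1/(4N)$ on $[-N/2,N/2]$.

It follows that for some fixed $x_0$, both $e(\mathsf x)$ and $\tilde e(\mathsf p)$ have mean square distance at most $C\sqrt\theta$ from $e(x_0)$. Let $A$ and $A'$ be the sets where these distances exceed $\theta^{1/8}$. By Markov's inequality and (2.5), their $\nu$-measures are at most $C\theta^{1/4}s$.

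Choose a unit vector $y=(\bar\alpha,\bar\beta)$ in the kernel of $e(x_0)$. Then $|f|/\omega=|w\cdot y|=|e\,y|$, and likewise $|\hat f|/\tilde\omega=|\tilde e\,y|$. This proves the lemma. ∎

*Proof of Proposition 1.* Put $\eta_1=\theta^{1/16}$. Write the function of Lemma 4 as $f=av+\beta\psi$, where $a=\alpha+\tau\beta$. Then $|a|+|\beta|\ge c$.

By Lemma 4 and (2.8), both $\|f1_{A^c}\|$ and $\|\psi1_A\|$ are at most $C\eta_1\sqrt s$. In particular $\|\psi1_{A^c}\|\ge\sqrt s/3$. Hence $|\beta|\le3|a|+C\eta_1$, and so $|a|\ge c$.

With $\lambda=-\delta\beta/a$ one has $h-\lambda\psi=\delta f/a$. Therefore

$$\|(h-\lambda\psi)1_{A^c}\|+\|(\hat h-\lambda\hat\psi)1_{A'^c}\|\le C\eta_1\|h\|,\qquad\|h-\lambda\psi\|\le C\|h\|. \tag{5.6}$$

Splitting the scalar product over $A$ and $A^c$ gives $|\langle\psi,h-\lambda\psi\rangle|\le C\eta_1\sqrt s\,\|h\|$. So (5.6) remains true with $\lambda$ replaced by $\lambda_0=\langle\psi,h\rangle/\|\psi\|^2$. By (4.1), $\lambda_0\in[-1,0]$.

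On $A^c$, the function $|\phi|$ is thus within $C\eta_1\|h\|$ of $(1+\lambda_0)|\psi|$ in $L^2$. It is also within $\epsilon\|h\|$ of $|\psi|$. Hence $|\lambda_0|\sqrt s\le C\eta_1\|h\|$, and (5.6) holds with $\lambda=0$. Since $C\eta_1\le\eta$ and $C\theta^{1/4}\le\eta$, the proposition follows. ∎

## 6. Localized Perturbations

For $y\in L^2(\mathbb R)$, put

$$E(y)=\inf_{\delta>0}\frac1\delta\big\||\psi+\delta y|-|\psi|\big\|.$$

Let $\tilde E(y)$ be the same expression for $\hat\psi$ and $\hat y$, and put $\mathcal E=E+\tilde E$. Both $E$ and $\tilde E$ are $1$-Lipschitz. If $\phi=\psi+h$, then $\mathcal E(h/\|h\|)\le D(\psi,\phi)/\|h\|$.

The first lemma says that a perturbation chosen in advance is almost certainly visible.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Fix a set $S$, a number $a>0$, and a function $y$ such that $a\le|y|/\sqrt K\le Ca$ on $S$. With probability at least $1-Ce^{-c\nu(S)}$, for every $\delta>0$, the inequality*

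$$\big||\psi+\delta y|-|\psi|\big|\ge c_0\delta|y| \tag{6.1}$$

*holds on a subset of $S$ of $\nu$-measure at least $\nu(S)/2$.*

*Proof.* Put $\zeta=y/|y|$ and $b=\delta|y|/\sqrt K$. Where $|\xi|\le4$,

$$\big||\xi+b\zeta|-|\xi|\big|\ge b\,\frac{|2\operatorname{Re}(\bar\xi\zeta)+b|}{8+b}.$$

The fraction is at least $1/3$ if $b\ge16$. So (6.1) can fail only where $|\xi|>4$, or where $b<16$ and $|2\operatorname{Re}(\bar\xi\zeta)+b|\le24c_0$. After replacing $24$ by $25$, it suffices to consider a bounded number of values of $\delta$, forming a net in $0\le\delta a\le16$.

Fix one such value. Let $F_x:\mathbb C\to[0,1]$ be $1/c_0$-Lipschitz, equal to $1$ on the enlarged failure set at $x$, and zero outside its $c_0$-neighborhood. For small $c_0$, $\mathbb EF_x(\xi(x))^2\le1/16$.

The norm of $F_x(\xi(x))$ in $L^2(S,\nu)$ is a $1/c_0$-Lipschitz function of $\psi$, with mean at most $\sqrt{\nu(S)}/4$. By concentration, it exceeds $\sqrt{\nu(S)/2}$ with probability at most $2e^{-c\nu(S)}$. ∎

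**Lemma 6.** *Let $\kappa\ge s^{-1/10}$ be small, and put $\kappa'=\max\{\exp(-\kappa^{-1/5}),\,s^{-0.99}\}$. With high probability the following holds for every $y$ with $\|y\|\le1$ whose Fourier transform is supported on a subset of $[-2N,2N]$ of Lebesgue measure at most $\kappa s$:*

$$\|y\|_\infty\le\sqrt\kappa,\qquad\big\|y\,1_J\,1_{|y|\le(\kappa's)^{-1/2}}\big\|\le CE(y)+C\kappa^{1/10}. \tag{6.2}$$

*Proof.* The first bound follows from $\|\hat y\|_1\le\sqrt{\kappa s}$.

Choose a Schwartz function $\chi$ whose ordinary Fourier transform equals $1$ on $[-1,1]$ and is supported in $(-\pi,\pi)$. By Poisson summation, $e^{ixp/N}=\sum_{j\in\mathbb Z}\chi(p-j)e^{ixj/N}$ for $|x|\le N$. Thus on $J$, up to a uniform error $O(s^{-2})$, the function $y$ lies in the convex hull of the $O(s)$ functions

$$C\sqrt\kappa\;i^ke^{ixj/N},\qquad|j|\le4N,\quad0\le k\le3. \tag{6.3}$$

Put $\ell=\log(1/\kappa')$, so that $\log(1/\kappa)\le\ell\le\kappa^{-1/5}$. Consider the $O(\ell)$ dyadic levels $a$ with

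$$\kappa^{1/10}s^{-1/2}\le a\le\min\{\sqrt\kappa,\,(\kappa's)^{-1/2}\}.$$

Let $S_a=\{x\in J:a\le|y|<2a\}$. The values of $|y|$ below these levels, together with the levels for which $a^2|S_a|\le\sqrt\kappa$, contribute at most $C\kappa^{1/10}$ to the norm in (6.2).

For a given $a$, approximate $y$ by the average $y'$ of $m=\lceil C\kappa\ell/a^2\rceil$ functions sampled independently from (6.3), with the weights of the convex combination. By Hoeffding's inequality, $|y'(x)-y(x)|>c_0a/4$ has probability at most $\kappa'^3$ at each $x\in J$. Hence some realization satisfies $|y'-y|\le c_0a/4$ on $J$ outside a set of measure at most $4\kappa'^3s\le\kappa/a^2$.

The possible averages $y'$ do not depend on $\psi$. Since $s/m\le1/(\kappa\kappa')$, their number is at most

$$\binom{Cs+m}m\le\exp(Cm\ell)\le\exp(C\kappa^{3/5}/a^2).$$

Apply Lemma 5 to each $y'$ for which the set $S'=\{x\in J:a/2\le|y'|\le3a\}$ has measure at least $\sqrt\kappa/(2a^2)$. This is possible because $c\le K\le1$ on $J$. The total failure probability at level $a$ is at most $C\exp(-c\sqrt\kappa/a^2)$. By the two upper bounds on $a$,

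$$\sqrt\kappa/a^2\ge\sqrt{\kappa's}\ge s^{0.005}.$$

So all these conclusions hold simultaneously with high probability.

Now let $a^2|S_a|>\sqrt\kappa$. The approximant $y'$ then has $|S'|\ge|S_a|/2$. For each $\delta>0$, remove the set of poor approximation from the set supplied by Lemma 5. What remains has measure at least $c|S_a|$, and on it

$$a/4\le|y|\le4a,\qquad\big||\psi+\delta y|-|\psi|\big|\ge c_0\delta a/4 .$$

For different $a$ these sets have bounded overlap. Summing over these levels gives $\sum a^2|S_a|\le CE(y)^2$, which proves (6.2). ∎

An almost invisible perturbation that is localized must therefore be much more strongly localized.

**Proposition 2.** *Let $\kappa\ge s^{-1/10}$ be small, and put $\kappa^+=\max\{\exp(-\kappa^{-1/11}),\,s^{-1/10}\}$. With high probability, every unit vector $f\in V$ satisfies*

$$\sigma_{\kappa^+}(f)\le Cb,\qquad\text{where }b=\sigma_\kappa(f)+\mathcal E(f)+\kappa^{1/20}. \tag{6.4}$$

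*If $\kappa=s^{-1/10}$, then also $b\ge c$.*

*Proof.* By (2.6), $f$ is within $Cb$ of a function $y$ of the kind in Lemma 6, with the parameter $\kappa_1=C\sqrt\kappa$. Let $\kappa'$ correspond to $\kappa_1$.

By (6.2), $f1_J$ is within $Cb$ of $y_1=y\,1_J1_{|y|>(\kappa's)^{-1/2}}$. This function has norm at most $1$, and its support has measure at most $\kappa's$. Likewise $\hat f1_J$ is within $Cb$ of a function $y_2$ with these two properties. By (2.2),

$$\big\|f-M^{-1}\Pi(y_1+\mathcal F^{-1}y_2)\big\|\le Cb. \tag{6.5}$$

If $\kappa=s^{-1/10}$, then $\kappa'=s^{-0.99}$ and $\sqrt{\kappa_1}\le(\kappa's)^{-1/2}$. In this case $y_1=y_2=0$, and (6.5) gives $b\ge c$.

In general, consider the set of all $\Pi y_1$ with $\|y_1\|\le1$ and support of measure at most $\kappa's$. By Hölder's inequality, its Gaussian width is at most

$$(\kappa's)^{1/4}\,\mathbb E\|\psi\|_4\le C\kappa'^{1/4}\sqrt s .$$

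Sudakov's inequality [20] states that a set of Gaussian width $\mathsf w$ has an $r$-net with at most $\exp(C\mathsf w^2/r^2)$ points. Take $r=\kappa'^{1/8}$. By (6.5), $f$ is within $Cb$ of a member $g$ of a fixed family of $\exp(C\kappa'^{1/4}s)$ vectors in $V$ of norm at most $3$.

For each $g$, consider the dyadic level sets $S_a=\{a\le|g|/\sqrt K<2a\}$ with $\kappa'^{1/16}\le a\sqrt s\le\kappa'^{-1/16}$. The lower levels carry norm at most $2\kappa'^{1/16}$. Let $A$ be the union of the higher levels and of those $S_a$ with $\nu(S_a)\le\kappa'^{1/5}s$. Then $\nu(A)\le10\kappa'^{1/8}s\le\kappa^+s$.

The conclusion of Lemma 5 holds for all remaining pairs $(g,S_a)$, except with probability $C\exp(-c\kappa'^{1/5}s)$. Summing over these levels,

$$\|g1_{A^c}\|\le CE(g)+2\kappa'^{1/16}\le Cb .$$

The same argument applies to $\hat g$, and (6.4) follows. ∎

## 7. Proof of the Stability Estimate

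Theorem 1 can now be proved. Fix an integer $j$ with $0\le j\le\log^*s$. Let $C_1$ be a large absolute constant, and put

$$\eta=C_1^{-(j+1)},\qquad\epsilon=\exp(-48\eta^{-80}),\qquad\kappa_0=\eta,\qquad\kappa_{i+1}=\kappa_i^+.$$

For large $s$ one has $\epsilon\ge s^{-1/2}$ and $\eta\ge s^{-1/10}$. With high probability, $\psi$ is regular, Proposition 1 holds for $\eta$, and Proposition 2 holds for $\kappa_0,\dots,\kappa_{j+1}$. A union bound makes this true for all $j$ at once.

Let $\phi=\psi+h\in V$ satisfy $h\neq0$, $\|\phi\|=\|\psi\|$ and $\langle\psi,\phi\rangle\ge0$. Then $d=\|h\|/\|\psi\|$ is the distance between the normalized states. Take $j=\log^*\min\{s,1/d\}$, and suppose that $D(\psi,\phi)\le\epsilon\|h\|$.

The unit vector $f=h/\|h\|$ has $\mathcal E(f)\le\epsilon\le\eta$, and Proposition 1 gives $\sigma_{\kappa_0}(f)\le\eta$. Iterating (6.4),

$$\sigma_{\kappa_{j+1}}(f)\le C^{j+1}\eta^{1/20}. \tag{7.1}$$

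The right side is as small as desired if $C_1$ is large.

Until $\kappa_i$ reaches $s^{-1/10}$, the numbers $z_i=\kappa_i^{-1/11}/100$ satisfy $z_0\ge1$ and $z_{i+1}\ge e^{z_i}$. Unless that floor has been reached, $z_j\ge\max\{z_0,\min\{s,1/d\}\}$. Hence either $\kappa_{j+1}=s^{-1/10}$, or $\kappa_{j+1}\le c_1d^4$, where $c_1$ is as small as desired if $C_1$ is large.

In the first case, (7.1) contradicts the last assertion of Proposition 2.

In the second case, let $A$ be any set with $\nu(A)\le\kappa_{j+1}s$. Since $|h|\le2|\psi|+\big||\phi|-|\psi|\big|$, the bound (2.8) gives

$$\|h1_A\|\le Cc_1^{1/4}d\sqrt s+\epsilon\|h\|\le\tfrac12\|h\| .$$

Thus $\sigma_{\kappa_{j+1}}(f)\ge1/2$, which again contradicts (7.1).

Consequently $\|h\|\le D(\psi,\phi)/\epsilon$. For a suitable $C_*$ one has $1/\epsilon\le\exp(C_*^{j+1})$. Division by $\|\psi\|$ gives (1.3). ∎

## 8. Accuracy of the Maximum Likelihood Estimator

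It remains to prove Theorem 2. The passage from Hellinger separation to likelihood bounds is a familiar one; compare [10, 23]. In this section $\psi$ is a stable unit vector.

For $h\in V$ and $\phi=\psi+h$, put

$$l_h=\log\frac{|\psi|+|\phi|}{2|\psi|}=\log\frac{1+|1+h/\psi|}2,$$

and define $\tilde l_h$ from the Fourier transforms in the same way. Let $U(h)$ be the sum $\sum_i(l_h(x_i)+\tilde l_h(p_i))$ minus its expectation.

Choose the phase of $\psi_*$ so that $h_*=\psi_*-\psi$ has norm $d=d(\psi,\psi_*)$. Since $l_h\ge\frac12\log|\phi/\psi|$, the uncentered sum is nonnegative at $h_*$. On the other hand, for every unit vector $\phi$,

$$\mathbb E\,l_h(x_1)\le\frac12\Big(\int|\psi||\phi|\,dx-1\Big)=-\frac14\big\||\psi|-|\phi|\big\|^2 .$$

It follows that

$$U(h_*)\ge nD(\psi,\psi_*)^2/8. \tag{8.1}$$

The value $l_h(x)$ is a $1$-Lipschitz function of $h(x)/\psi(x)\in\mathbb C$. By the vector contraction inequality [24], a Rademacher average of such functions is at most $\sqrt2$ times the Rademacher average of the real and imaginary parts of their arguments, taken with independent signs. Also $\mathbb E\,K(x_1)/|\psi(x_1)|^2=s$. Symmetrization and the Cauchy–Schwarz inequality therefore give

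$$\mathbb E\sup_{\|h\|\le r}U(h)\le Cr\sqrt{ns}. \tag{8.2}$$

Put $\Lambda_0=\Lambda(\min\{s,n/s\})$ and $r_k=2^k\sqrt\lambda\,\Lambda_0^2\sqrt{s/n}$ for $k\ge0$. If $r_k<d\le2r_k$, then $1/d\le n/s$, and (1.3) gives $D(\psi,\psi_*)\ge r_k/\Lambda_0$. By (8.1), (8.2) and Markov's inequality, this event has probability at most

$$C\Lambda_0^2\sqrt{s/n}\,/r_k=C2^{-k}/\sqrt\lambda .$$

Summing over $k$ and using $1-|\langle\psi,\psi_*\rangle|^2\le d^2$ proves (1.4).

For the converse, recall that $\psi^{\otimes2n}$ lies in the symmetric subspace, whose dimension is $\binom{2n+s-1}{s-1}\le(6en/s)^{s-1}$. The probability of any set of measurement outcomes is at most the trace of its effect on that subspace, and these traces sum to the dimension.

A fixed estimate has infidelity at most $\varepsilon$ for a fraction at most $\varepsilon^{s-1}$ of the states. The overall probability of infidelity at most $\varepsilon$ is therefore at most $(6en\varepsilon/s)^{s-1}$. For $\varepsilon=s/40n$ this is below $2^{1-s}$. ∎

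## Conclusions

Among combinations of the first $s$ Hermite functions, the failure of uniqueness and stability in Pauli's problem is confined to a fraction $\exp(-s^c)$ of the states. Every other state is determined by its coordinate and momentum distributions, with a dimension-free and almost Lipschitz modulus of continuity.

For these states the root estimator of [1] has the order of accuracy predicted there, up to the factor $\Lambda^4$. A number of observations proportional to $s$ suffices for any fixed fidelity. No choice of measurement improves on the order $s/n$.

Several questions remain open. The factor $\Lambda$ comes from the iteration in Sec. 7, and it may be removable. The absolute constants are far from practical, and the exact chi-square law proposed in [1] is not asserted. The results concern the global maximum of the likelihood and give no efficient algorithm for finding it. Only one spatial dimension has been treated.
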